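\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{obs}[thm]{Observation}

\newcommand{\cg}[2]{\left\{#1\mid #2\right\}}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\nil}{\varnothing}
\newcommand{\up}{\mathord{\uparrow}}
\renewcommand{\bar}{\overline}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Changing the total budget in bidding combinatorial games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kant, Larsson, Rai and Upasany associate with every total budget a partial order of short games under discrete bidding; total budget zero gives alternating normal play. We ask how these orders are related, and prove that they are strictly nested. If $G\ge H$ for some total budget, then $G\ge H$ for every smaller one, so Conway's group is a quotient of every bidding monoid. We then show that it is decidable, and in coNP, whether $G\ge H$ for all total budgets at once. If the two games have $s$ followers altogether and birthdays less than $h$, then the total budget $2^{76sh}$ settles the matter, and a budget exponential in $s$ can be necessary. The examples that separate the orders give, for every positive total budget, an invertible game that equals no number.
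\end{abstract}

\maketitle

\section{Introduction}
In \cite{KLRU}, Kant, Larsson, Rai and Upasany extend alternating normal play by letting discrete Richman auctions decide who moves. In \cite{KLRU2} they study disjunctive sum and comparison of these games. Their theory has a parameter, the total budget, which is fixed before any two games are compared. Thus there are infinitely many partial orders on the same set of game forms, and the first of them is that of Conway \cite{C,S}. We ask what a comparison for one total budget says about another. For example, if two games are interchangeable in all sums when ten dollars are in play, must they be interchangeable with seven dollars, or with none?

The answer is yes. By adding a suitable game, one can freeze any part of the budget, so that the players are in effect bidding with the remainder. The orders therefore decrease to a limit order, and we give a constructive test for that limit. The comparison test of \cite{KLRU2} concerns one total budget, and requires an inverse and a $0$-bid strategy. Ours concerns all total budgets together, and applies to every pair of game forms.

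For background on bidding games, see \cite{LLPU,DP} and the survey \cite{KL}. Develin and Payne \cite{DP} study how the winner of a single game varies with the number of chips, and they order games by comparing their thresholds for all chip counts. Their order does not involve sums. We know of no earlier result that relates the orders of \cite{KLRU2} for different total budgets.

We recall the setting. A \emph{game form} $G$ consists of finite sets of Left options $G^L$ and Right options $G^R$, and has finite birthday. Its \emph{followers} are the forms reachable from $G$ by any sequence of moves, including $G$ itself. Left and Right share a \emph{total budget} of $t\ge0$ dollars, and one of them holds a tie-breaking \emph{marker}. At every position, terminal or not, both bid a whole number of their dollars. The higher bidder pays that bid to the opponent and must move. A player who must move and cannot, loses. The marker holder wins a tie, and then hands over the marker. The marker may also be included in a bid, in which case it changes hands whenever that bid wins.

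We write $(G,p)$ if Left has $p$ dollars and Right holds the marker, and $(G,\widehat p\,)$ if Left has $p$ dollars and the marker. The symbol $\widetilde p$ stands for either. We take two results about bidding games from the literature.

\begin{thm}[First Fundamental Theorem, \cite{KLRU}]\label{thm:pure}
For every total budget, each $(G,\widetilde p\,)$ has a subgame perfect equilibrium in pure strategies.
\end{thm}

So one of the players has a winning strategy. Denote this player by $o_t(G,\widetilde p\,)\in\{\mathrm L,\mathrm R\}$, where $\mathrm L>\mathrm R$.

\begin{lem}[Monotonicity and Marker Worth, \cite{KLRU}]\label{lem:mmw}
If $p<t$, then $o_t(G,\widetilde p\,)\le o_t(G,\widetilde{p+1})$, with the same marker holder, and $o_t(G,\widehat p\,)\le o_t(G,p+1)$.
\end{lem}

In Section~\ref{sec:thresholds} we express the order in terms of thresholds. Section~\ref{sec:case} illustrates freezing with a single dollar, and in Section~\ref{sec:main} we prove that the orders are nested (Theorem~\ref{thm:main}). In Section~\ref{sec:dollar} we show that no two of them coincide. For every positive total budget, the same examples refute two conjectures of \cite{KLRU2}: that invertible games are numbers, and Number Translation. Sections~\ref{sec:derivations} and~\ref{sec:all} develop the test for all total budgets (Theorem~\ref{thm:all}), and Section~\ref{sec:open} lists some open problems.

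\section{Sum, order and thresholds}\label{sec:thresholds}
Disjunctive sum $G+H$ and the conjugate $\bar G$ have their usual meaning, as do the forms $0=\cg{\nil}{\nil}$, $n=\cg{n-1}{\nil}$, $*=\cg00$ and $\up=\cg{0}{*}$. Following \cite{KLRU2}, but displaying the total budget, we write $G\ge_tH$ if
\[
o_t(G+X,\widetilde p\,)\ge o_t(H+X,\widetilde p\,)\quad\text{for all $X$ and all $\widetilde p$.}
\]
The relations $=_t$ and $>_t$ are defined accordingly. The game forms modulo $=_t$ constitute a partially ordered monoid $\M_t$, and $\M_0$ is Conway's group of short games.

The formulas are simpler in terms of $N=t+1$, which we call the \emph{level}.

\begin{defi}[Thresholds]
Let $a_N(G)$ be the least $p$ with $o_t(G,p)=\mathrm L$, and let $b_N(G)$ be the least $p$ with $o_t(G,\widehat p\,)=\mathrm L$. In each case the value is $N$ if there is no such $p$.
\end{defi}

Left prefers small thresholds. By Lemma~\ref{lem:mmw}, we have $a_N(G)\le b_N(G)+1$, and $G\ge_t H$ if and only if, for all $X$,
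\[
a_N(G+X)\le a_N(H+X)\quad\text{and}\quad b_N(G+X)\le b_N(H+X).
\]
Exchanging the players gives
\begin{equation}\label{eq:conj}
a_N(\bar G)=N-b_N(G),\qquad b_N(\bar G)=N-a_N(G).
\end{equation}
Let $A_N(G)=\min a_N(G^L)$, with value $N$ if there is no Left option, and let $B_N(G)=\max b_N(G^R)$, with value $0$ if there is no Right option. For integers $A$ and $B$, put
\[
\varphi(A,B)=\min\left(B,\left\lceil\frac{A+B}2\right\rceil\right),\qquad
\psi(A,B)=\max\left(A,\left\lfloor\frac{A+B}2\right\rfloor\right).
\]
If $A\ge B$, their values are $B$ and $A$ respectively. If $A\le B$, their values are the mean rounded up and the mean rounded down. Both functions are nondecreasing, and commute with adding an integer to both arguments.

The next lemma is the analogue, for the present rules, of the discrete Richman calculus \cite[Theorem 3.7]{DP}.

\begin{lem}[Threshold Recursion]\label{lem:rec}
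For all $G$ and $N\ge1$,
\[
a_N(G)=\varphi(A_N(G),B_N(G)),\qquad b_N(G)=\psi(A_N(G),B_N(G)).
\]
\end{lem}
\begin{proof}
Write $A=A_N(G)$ and $B=B_N(G)$. We claim that Left wins $(G,\widehat p\,)$ if and only if some integer $\ell\ge0$ satisfies
\begin{equation}\label{eq:bid}
A\le p-\ell\quad\text{and}\quad B\le p+\ell+1.
\end{equation}
Suppose she bids $\ell$ and includes the marker. The first inequality says that she has a winning move if she wins the auction. The second says that she wins whenever Right outbids her; it holds automatically if he cannot afford to, since then $p+\ell+1\ge N$. So this bid is winning exactly when \eqref{eq:bid} holds.

Suppose that a bid $\ell$ without the marker is winning. If Right can afford to tie it, then \eqref{eq:bid} follows in the same way. Otherwise $p+\ell\ge N$, so $\ell\ge1$, and some $G^L$ has $b_N(G^L)\le p-\ell$. Then $a_N(G^L)\le p-\ell+1$, and $\ell-1$ satisfies \eqref{eq:bid}. This proves the claim.

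Now \eqref{eq:bid} has a solution $\ell\ge 0$ if and only if $p\ge A$ and $2p+1\ge A+B$, that is, $p\ge\psi(A,B)$. The formula for $a_N$ follows by \eqref{eq:conj}.
\end{proof}

\section{A case study with one dollar}\label{sec:case}
We begin with an informal example. Left and Right wish to play a game $F$ with alternating moves. The house insists on bidding, and gives the only dollar to Right. Can they get their way by placing a second game on the table?

They choose an integer $n$ much larger than the birthday of $F$, and add
\[
Z=\cg{\cg{n}{\bar n}}{\nil}.
\]
As long as Left has no money, she dare not move in $Z$, because Right would answer by moving to $\bar n$. And Right dare not spend his dollar, because Left would use it to make two consecutive moves in $Z$ and reach $n$. So both bid zero, the marker goes back and forth, and $F$ is played alternately.

With a larger budget, we will need a threat that becomes effective exactly when a player's holdings reach a prescribed amount, whatever has happened in $F$.

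\section{The main theorem}\label{sec:main}
A \emph{family} is a finite nonempty set $\F$ of game forms that is closed under taking followers. We study a summand $X$ through the thresholds of $F+X$ for all $F\in\F$ together.

\begin{defi}[Step]\label{def:step}
A \emph{step} takes \emph{inputs} $\alpha,\beta\colon\F\to\mathbb Z$ to \emph{outputs} $a,b\colon\F\to\mathbb Z$ by the recursion
\begin{align*}
A(F)&=\min\{\alpha(F),\,a(F^L)\}, & a(F)&=\varphi(A(F),B(F)),\\
B(F)&=\max\{\beta(F),\,b(F^R)\}, & b(F)&=\psi(A(F),B(F)),
\end{align*}
where $F^L$ and $F^R$ range over the options of $F$.
\end{defi}

\begin{obs}\label{obs:step}
Each of the following holds by induction on $F$.
\begin{enumerate}[(i)]
\item The outputs at $F$ are nondecreasing functions of the inputs at the followers of $F$. They lie between the least and the greatest input value. Adding a constant to both inputs adds it to both outputs.
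\item By Lemma~\ref{lem:rec}, the functions $F\mapsto a_N(F+X)$ and $F\mapsto b_N(F+X)$ are the outputs for
\[
\alpha(F)=\min\{N,\,a_N(F+X^L)\},\qquad \beta(F)=\max\{0,\,b_N(F+X^R)\}.
\]
In particular, $a_N$ and $b_N$ are the outputs for the constants $\alpha=N$, $\beta=0$.
\item Let $\mu=(\alpha+\beta)/2$. If $\alpha(F)\le\mu(F')\le\beta(F)$ for all $F,F'\in\F$, then $A=\alpha$ and $B=\beta$, and the outputs are $\lceil\mu\rceil$ and $\lfloor\mu\rfloor$.
\end{enumerate}
\end{obs}

A \emph{Left profile} at level $N$ is a function on $\F$ of the form $F\mapsto\min_{X\in\mathcal X}a_N(F+X)$, where $\mathcal X$ is a finite nonempty set of game forms. A \emph{Right profile} is a function of the form $F\mapsto\max_{Y\in\mathcal Y}b_N(F+Y)$. If $\alpha$ is a Left profile and $\beta$ is a Right profile at level $N$, then so are the outputs $a$ and $b$ respectively. To see this, apply Observation~\ref{obs:step}(ii) to $\cg{\mathcal X}{\mathcal Y}$.

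A constant profile acts like a terminal position that is won with a prescribed budget, as in the frugal objectives of Avni and Sadhukhan \cite{AS}. Here such positions are not supplied by the rules, so we must build them. For $\F=\{0\}$, their existence also follows from the classification of outcomes in \cite{KLRU}.

\begin{lem}[Constant Profiles]\label{lem:const}
On any family, each constant $c\in\{0,\dots,N\}$ is both a Left and a Right profile at level $N$.
\end{lem}
\begin{proof}
First we show, by induction on $F$, that $a_N(F+n)=0$ if $n$ is at least the birthday of $F$, and that $b_N(F+n)=0$ if $n$ exceeds it. In the first case, all Right options $F^R+n$ have $b_N=0$, so $B_N(F+n)=0$. In the second case, the Left option $F+(n-1)$ also gives $A_N(F+n)=0$. Lemma~\ref{lem:rec} yields both assertions. So the lemma holds for $c=0$, and by \eqref{eq:conj} for $c=N$.

Suppose that $i\le c\le j$, where the constant $i$ is a Left profile and the constant $j$ is a Right profile; we start from $i=0$ and $j=N$. By Observation~\ref{obs:step}(iii), $i'=\lceil(i+j)/2\rceil$ is a Left profile and $j'=\lfloor(i+j)/2\rfloor$ is a Right profile. If $i<j$, then $i'>i$ and $j'<j$. Since $i'\le j'+1$, we have $i'\le c$ or $c\le j'$. Replace $i$ by $i'$ in the former case, and otherwise $j$ by $j'$. This process ends with $i=c=j$.
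\end{proof}

\begin{lem}[Freezing]\label{lem:freeze}
Consider a family $\F$, levels $M\le N$, and an integer $0\le c\le N-M$. There is a game form $Z$ such that, for all $F\in\F$,
\[
a_N(F+Z)=c+a_M(F)\quad\text{and}\quad b_N(F+Z)=c+b_M(F).
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:const}, there are sets $\mathcal X$ and $\mathcal Y$ that give, at level $N$, the Left profile $c+M$ and the Right profile $c$. Let $Z=\cg{\mathcal X}{\mathcal Y}$. The thresholds of $F+Z$ are the outputs for $\alpha=c+M$, $\beta=c$. These exceed by $c$ the outputs for $\alpha=M$, $\beta=0$, which are $a_M$ and $b_M$.
\end{proof}

Thus $Z$ freezes $c$ of Left's dollars and $N-M-c$ of Right's. We state the consequence in a quantitative form.

\begin{defi}[Price]
Let $N=t+1$. The \emph{price} $\pi_t(G,H)$ is the greatest value, over all $X$, of the differences $a_N(G+X)-a_N(H+X)$ and $b_N(G+X)-b_N(H+X)$.
\end{defi}

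This is the number of dollars that Right must hand over to compensate Left, in every sum, for replacing $H$ by $G$. Taking $X$ to be a large integer shows that $\pi_t(G,H)\ge0$. Equality holds if and only if $G\ge_tH$.

\begin{thm}[Main Theorem]\label{thm:main}
Consider game forms $G,H$ and total budgets $u\le t$. Then $\pi_u(G,H)\le\pi_t(G,H)$. In particular, $G\ge_tH$ implies $G\ge_uH$.
\end{thm}
\begin{proof}
Given $X$, apply Lemma~\ref{lem:freeze} to the followers of $G+X$ and $H+X$, with $M=u+1$, $N=t+1$ and $c=0$. The summand $X+Z$ gives the same differences at level $N$ as $X$ gives at level $M$.
\end{proof}

\begin{cor}[Tower of Monoids]\label{cor:tower}
The identity on game forms induces surjective, order preserving homomorphisms
\[
\cdots\longrightarrow\M_2\longrightarrow\M_1\longrightarrow\M_0.
\]
Games that are equal for some total budget have the same value in alternating play.
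\end{cor}

Define the \emph{critical budget} of $(G,H)$ as the least $t$ with $G\not\ge_tH$, or $\infty$ if there is none. By Theorem~\ref{thm:main}, $G\ge_tH$ holds exactly when $t$ is below the critical budget.

A difference that is visible for a small budget need not grow with the budget, so Theorem~\ref{thm:main} is not a scaling phenomenon.

\begin{obs}\label{obs:up}
We have $\pi_t(\up,*)=1$ for all $t$. The price is positive because $\up\not\ge_0*$. For the upper bound, note that
\[
A_N(*+X)\le a_N(X)\le b_N(X)+1\le B_N(*+X)+1,
\]
so that $b_N(*+X)\le B_N(*+X)+1$. Induction on $X$ now gives $A_N(\up+X)\le A_N(*+X)+1$ and $B_N(\up+X)\le B_N(*+X)+1$, and Lemma~\ref{lem:rec} applies.
\end{obs}

\section{Games worth one dollar}\label{sec:dollar}
We show that none of the maps in Corollary~\ref{cor:tower} is injective. We use an auxiliary estimate.

\begin{lem}\label{lem:cost}
For all $X$ and $Y$,
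\[
a_N(X+Y)\le a_N(X)+B_N(Y)\quad\text{and}\quad b_N(X+Y)\le b_N(X)+B_N(Y).
\]
\end{lem}
\begin{proof}
Use induction on the sum of the birthdays. The Left options $X^L+Y$ give $A_N(X+Y)\le A_N(X)+B_N(Y)$, which is trivial if there are none. The second inequality, applied to $(X^R,Y)$ and to $(Y^R,X)$, gives $B_N(X+Y)\le B_N(X)+B_N(Y)$. Now apply Lemma~\ref{lem:rec}.
\end{proof}

As in \cite{KLRU2}, a game form $G$ is a \emph{number}, for total budget $t$, if all its options are numbers and $G^L<_tG<_tG^R$ for all $G^L$ and $G^R$.

\begin{thm}[Dollar Games]\label{thm:dollar}
Let $t\ge1$ and $k=\lceil\log_2(t+1)\rceil$. There is a game form $D_t$, of birthday at most $2k+1$, such that
\begin{enumerate}[(i)]
\item $D_t=_u0$ for $u<t$, and $D_t>_u0$ for $u\ge t$;
\item $D_t+\bar{D_t}=_t0$;
\item for total budget $t$, the game $D_t$ is not equal to any number.
\end{enumerate}
\end{thm}
\begin{proof}
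Let $N=t+1$, and write $2^k-N=\sum_{i<k}\varepsilon_i2^i$ in binary. Put $F_0=0$ and
\[
F_{i+1}=\begin{cases}\cg{0}{F_i}&\text{if }\varepsilon_i=0,\\ \cg{\cg{0}{F_i}}{\nil}&\text{if }\varepsilon_i=1.\end{cases}
\]
By Lemma~\ref{lem:rec}, at every level $M$ we have $b_M(F_0)=M$ and $b_M(F_{i+1})=\lfloor(b_M(F_i)+\varepsilon_i)/2\rfloor$. Hence
\[
b_M(F_k)=\left\lfloor(M+2^k-N)/2^k\right\rfloor.
\]
This is $0$ for $M<N$, it is $1$ for $M=N$, and it is positive for $M>N$. Define $D=D_t$ by $\bar D=\cg{\nil}{F_k}$. Lemma~\ref{lem:rec} and \eqref{eq:conj} give
\begin{equation}\label{eq:D}
a_M(D)=0,\qquad b_M(D)=M-b_M(F_k).
\end{equation}

\noindent\textit{Proof of (i).} Let $M=u+1$. Since $D$ has no Right option, Lemma~\ref{lem:cost} gives $D\ge_u0$. If $M<N$, then $B_M(\bar D)=0$, so also $\bar D\ge_u0$, and hence $D=_u0$. If $M\ge N$, then $b_M(D)<M=b_M(0)$.

\smallskip
\noindent\textit{Proof of (ii).} We claim that every follower $Y$ of $F_k$ satisfies
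\[
a_N(Y+D)\le a_{N-1}(Y)\quad\text{and}\quad b_N(Y+D)\le b_{N-1}(Y).
\]
For $Y=0$ this is \eqref{eq:D}. Every other follower has a Left option, so induction gives $A_N(Y+D)\le A_{N-1}(Y)$. Since $D$ has no Right option, induction also gives $B_N(Y+D)\le B_{N-1}(Y)$. The claim follows by Lemma~\ref{lem:rec}.

The only Right option of $\bar D+D$ is $F_k+D$, and $b_N(F_k+D)\le b_{N-1}(F_k)=0$. So $\bar D+D\ge_t0$ by Lemma~\ref{lem:cost}. This sum is its own conjugate, and therefore equals $0$.

\smallskip
\noindent\textit{Proof of (iii).} We have $b_N(D)=N-1\notin\{0,N\}$. So it suffices to show that both thresholds of a number $G$ lie in $\{0,N\}$. By induction, $A_N(G)$ and $B_N(G)$ lie in this set, and we are done if $A_N(G)\ge B_N(G)$. Otherwise there are options with $a_N(G^L)=0$ and $b_N(G^R)=N$. By Lemma~\ref{lem:rec}, the former forces $B_N(G^L)=0$, so $G^L\ge_t0$ by Lemma~\ref{lem:cost}. Symmetrically $0\ge_tG^R$. This contradicts $G^L<_tG<_tG^R$.
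\end{proof}

The first of these games is $D_1=\cg{*}{\nil}$. Items (ii) and (iii) refute the suggestion in \cite[Section 11]{KLRU2} that invertible games are numbers.\footnote{By \eqref{eq:D}, Right wins $(D_t,\widehat0\,)$ for total budget $t$, although $D_t>_t0$. So the statement in \cite[Section 6]{KLRU2} that Left wins a positive game from every budget partition needs an extra hypothesis. Its proof uses the Additive Property without the assumption of a $0$-bid strategy. We do not use that statement.} The Number Avoidance/Translation Conjecture of the same section says that $x+H=\cg{x+H^L}{x+H^R}$ whenever $x$ is a number and $H$ is not.

\begin{cor}[No Number Translation]
For every $t\ge1$, this identity fails for $x=1$ and $H=\bar{D_t}$, although $H$ equals no number.
\end{cor}
\begin{proof}
In alternating play the left side equals $1$. The right side has no Left option, so it is at most $0$. Apply Corollary~\ref{cor:tower}.
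\end{proof}

\begin{cor}[Large Critical Budgets]\label{cor:lower}
Every $t\ge1$ is the critical budget of some pair. For every $s\ge3$, some pair with $s$ followers altogether has critical budget $2^{s-2}-1$.
\end{cor}
\begin{proof}
Take $(0,D_t)$. If $t=2^k-1$, then every $\varepsilon_i=0$, and $D_t$ has $k+2$ followers.
\end{proof}

\section{Derivations}\label{sec:derivations}
We turn to comparison for all total budgets at once. By Corollary~\ref{cor:lower}, no single budget will do for all pairs. We replace budgets and summands by a calculus of integer functions on a fixed family $\F$. Write $\|f\|=\max_F|f(F)|$.

\begin{defi}[Derivation]
A set $\D$ of functions \emph{supports} $f\colon\F\to\mathbb Z$ if, for all $F,F'\in\F$, there is a $g\in\D$ with
\[
f(F)-f(F')\le g(F)-g(F').
\]
A \emph{derivation} starts from the set $\D$ that contains only the zero function. Finitely many times, it chooses inputs $\alpha,\beta$ supported by $\D$, takes a step, and adds both outputs to $\D$. Its \emph{length} is the number of steps, and its \emph{height} is the greatest norm of an input.
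\end{defi}

We will show that every derived function is a profile, up to a constant, at a large enough level. For $K\ge1$, call $f$ \emph{Left $K$-realizable} if $f+K$ is a Left profile at level $2K$. Define \emph{Right $K$-realizable} similarly, and call $f$ \emph{$K$-realizable} if it is both. We have four rules.
\begin{enumerate}[(R1)]
\item Every constant $c$ with $|c|\le K$ is $K$-realizable.
\item If $f$ is Left (Right) $K$-realizable and $K'\ge K+|c|$, then $f+c$ is Left (Right) $K'$-realizable.
\item The Left $K$-realizable functions are closed under minimum, and the Right $K$-realizable functions under maximum.
\item If $\alpha$ is Left and $\beta$ is Right $K$-realizable, then the output $a$ is Left and the output $b$ is Right $K$-realizable.
\end{enumerate}
Rule (R1) is Lemma~\ref{lem:const}, rule (R3) holds by taking unions, and (R4) follows from Observation~\ref{obs:step}. For (R2), let $\mathcal X$ give the profile $f+K$. Apply Lemma~\ref{lem:freeze} to the followers of all $F+X$ with $F\in\F$ and $X\in\mathcal X$, with levels $2K\le2K'$ and offset $K'-K+c$. Then replace each $X$ by $X+Z$.

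\begin{lem}[Changing Sides]\label{lem:sides}
Suppose that $\|f\|\le W\le K$, where $W$ is a positive integer. If $f$ is Left or Right $K$-realizable, then it is $(K+6W^2)$-realizable.
\end{lem}
\begin{proof}
Suppose that $f$ is Left $K$-realizable. Put $g_0=-W$ and $g_{i+1}=\lfloor(f+g_i+1)/2\rfloor$. Then $f-g_{i+1}=\lfloor(f-g_i)/2\rfloor$, so $-W\le g_i\le f$ and $g_{2W}=f$.

We claim that $g_i$ is Right $(K+3Wi)$-realizable. For $i=0$ this is (R1). For the induction step, take
\[
\alpha=f-2W\le-W,\qquad\beta=g_i+2W+1\ge W+1.
\]
Their mean is $(f+g_i+1)/2$, with values in $[-W,W+1]$. By Observation~\ref{obs:step}(iii), the second output is $g_{i+1}$. So (R2) and (R4) give the claim, and the case $i=2W$ gives the result.

If $f$ is Right $K$-realizable, start from $g_0=W$, and let $g_{i+1}$ be the first output for $\alpha=g_i-2W-1$, $\beta=f+2W$. The argument is symmetric.
\end{proof}

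\begin{prop}[Soundness]\label{prop:sound}
Let $m,W\ge1$ be integers, and suppose that $f$ occurs in a derivation of length at most $m$ and height at most $W$. Then $f$ is $69mW^2$-realizable. Consequently, for all $U,V\in\F$ and $t\ge138mW^2$,
\[
\pi_t(U,V)\ge f(U)-f(V).
\]
\end{prop}
\begin{proof}
By Observation~\ref{obs:step}(i), all derived functions have norm at most $W$. Suppose that all members of the current set $\D$ are $K$-realizable, where $K\ge W$. Initially we may take $K=W$.

Let $\gamma$ be an input of the next step. We use the lattice argument from the Stone--Weierstrass theorem \cite{St}. For each pair $(F,F')$, choose $g\in\D$ as in the definition of support, and put $g_{F,F'}=g-g(F)+\gamma(F)$. This function equals $\gamma$ at $F$, and is at most $\gamma$ at $F'$. Hence
\[
\gamma=\max_F\,\min_{F'}\,g_{F,F'}.
\]
Each minimum has norm at most $3W$, and is Left $(K+2W)$-realizable by (R2) and (R3). By Lemma~\ref{lem:sides} it is $(K+56W^2)$-realizable. By (R3) and Lemma~\ref{lem:sides}, $\gamma$ is $(K+62W^2)$-realizable. By (R4) and Lemma~\ref{lem:sides}, the outputs are $(K+68W^2)$-realizable. After $m$ steps the bound is $W+68mW^2\le69mW^2$.

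Now let $K=69mW^2$, let $\mathcal X$ give the Left profile $f+K$, and choose $X\in\mathcal X$ that attains the minimum at $V$. Then $a_{2K}(U+X)-a_{2K}(V+X)\ge f(U)-f(V)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Constructive comparison for all budgets}\label{sec:all}
Fix game forms $G$ and $H$. Let $\F$ consist of the followers of $G$ and those of $H$, let $s=|\F|$, and let $h$ be one more than the larger birthday. Note that $h\le s$.

\begin{thm}[Comparison for All Budgets]\label{thm:all}
The following are equivalent:
\begin{enumerate}[(i)]
\item $G\ge_tH$ for every total budget $t$;
\item $G\ge_tH$ for $t=2^{76sh}$;
\item $f(G)\le f(H)$ for every $f$ that occurs in a derivation of length at most $4s^2h^2$ and height at most $2^{32sh}$.
\end{enumerate}
Deciding \textnormal{(i)}, given the game graphs of $G$ and $H$, is in \textnormal{coNP}.
\end{thm}

We must show that one short derivation detects every failure of comparison. We first identify the pairs whose price is unbounded, by ignoring the rounding. Then we show that all the other prices are small, so that they can be found one dollar at a time.

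An \emph{unrounded step} is given by Definition~\ref{def:step}, with real inputs and with the floor and ceiling removed from $\psi$ and $\varphi$. It satisfies Observation~\ref{obs:step}(i), and commutes with multiplication by positive reals. By induction on the birthday,
\begin{equation}\label{eq:round}
\text{for integer inputs, rounding changes each output value by at most $h/2$.}
\end{equation}

Let $T\subseteq\F\times\F$ be a preorder. A function $f$ is \emph{$T$-monotone} if $f(F)\le f(F')$ for all $(F,F')\in T$. We say that $T$ \emph{preserves} $(U,V)$ if, for all $T$-monotone real inputs, both unrounded outputs $f$ satisfy $f(U)\le f(V)$. The preserved pairs form a preorder. So we obtain decreasing preorders by setting
\[
S_0=\F\times\F,\qquad S_{k+1}=\{(U,V)\in S_k: S_k\text{ preserves }(U,V)\}.
\]
The \emph{rank} $r(U,V)$ is the sum of the birthdays of $U$ and $V$; it is at most $2h-2$. A pair $(F,F')$ is \emph{below} $(U,V)$ if $F$ is a follower of $U$ and $F'$ is a follower of $V$.

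\begin{lem}[Locality]\label{lem:local}
Suppose that a preorder $T$ preserves $(U,V)$. Let $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ be real inputs such that $\alpha_1(F)\le\alpha_2(F')$ and $\beta_1(F)\le\beta_2(F')$ for all $(F,F')\in T$ below $(U,V)$. Then their unrounded outputs satisfy $a_1(U)\le a_2(V)$ and $b_1(U)\le b_2(V)$.
\end{lem}
\begin{proof}
For $Y\in\F$, let $\alpha(Y)$ be the greatest among $\min\alpha_2$ and the values $\alpha_1(F)$, where $F$ is a follower of $U$ with $(F,Y)\in T$. By transitivity, $\alpha$ is $T$-monotone. By reflexivity, $\alpha\ge\alpha_1$ on the followers of $U$. By assumption, $\alpha\le\alpha_2$ on the followers of $V$. Define $\beta$ in the same way. The unrounded outputs for $(\alpha,\beta)$ satisfy $a_1(U)\le a(U)\le a(V)\le a_2(V)$, and similarly for $b$.
\end{proof}

\begin{lem}\label{lem:S}
The preorder $S=S_{2h-1}$ preserves each of its pairs.
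\end{lem}
\begin{proof}
We show, by induction on the rank, that $(U,V)\in S_k$ and $k>r(U,V)$ imply $(U,V)\in S_{k+1}$. Every pair of $S_{k-1}$ below $(U,V)$ lies in $S_k$: the pair $(U,V)$ does by assumption, and the others by induction. Moreover $S_{k-1}$ preserves $(U,V)$. Apply Lemma~\ref{lem:local}, with $T=S_{k-1}$, to two copies of any $S_k$-monotone inputs. It follows that $S_k$ preserves $(U,V)$.
\end{proof}

For $\delta\colon S\to\mathbb N_0$, let $\Lambda(\delta)$ be the set of all $f\colon\F\to\mathbb Z$ such that
\[
f(F)-f(F')\le\delta(F,F')\quad\text{for all }(F,F')\in S.
\]
Call $\delta$ \emph{stable} if every (rounded) step with both inputs in $\Lambda(\delta)$ has both outputs in $\Lambda(\delta)$.

\begin{obs}\label{obs:stable}
If $\delta$ is stable, then $\pi_t\le\delta$ on $S$, for every $t$. Indeed, $\Lambda(\delta)$ contains the constants, and is closed under minimum and maximum. By Observation~\ref{obs:step}(ii) and induction on $X$, it therefore contains $F\mapsto a_N(F+X)$ and $F\mapsto b_N(F+X)$, for all $X$ and $N$.
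\end{obs}

\begin{lem}[Bounded Prices]\label{lem:bounded}
The function $\delta_*=2h(r+1)$ is stable. Hence $\pi_t<4h^2$ on $S$, for every $t$.
\end{lem}
\begin{proof}
Let $\alpha,\beta\in\Lambda(\delta_*)$, let $(U,V)\in S$, and put $d=\delta_*(U,V)$. We must prove that
\begin{equation}\label{eq:goal}
a(U)\le a(V)+d\quad\text{and}\quad b(U)\le b(V)+d.
\end{equation}
Take two copies $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ of the inputs, and make two changes, to be chosen below:
\begin{itemize}
\item either lower $\alpha_1(U)$ by $2h$, or raise $\alpha_2(V)$ by $2h$;
\item either lower $\beta_1(U)$ by $2h$, or raise $\beta_2(V)$ by $2h$.
\end{itemize}
All other pairs below $(U,V)$ have smaller rank. So, for every $(F,F')\in S$ below $(U,V)$, we now have $\alpha_1(F)\le\alpha_2(F')+d-2h$, and similarly for $\beta$. By Lemmas~\ref{lem:local} and~\ref{lem:S}, together with \eqref{eq:round}, the rounded outputs satisfy
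\begin{equation}\label{eq:slack}
a_1(U)\le a_2(V)+d-h\quad\text{and}\quad b_1(U)\le b_2(V)+d-h.
\end{equation}
The changes do not affect the first copy at proper followers of $U$, or the second copy at proper followers of $V$.

Write $A,B$ for $A(U),B(U)$, and $A',B'$ for $A(V),B(V)$, all for the original inputs. If $B>B'+d$, then $B>\beta(V)+d\ge\beta(U)$, so lowering $\beta_1(U)$ has no effect at $U$. If $A>A'+d$, then $A'<\alpha(U)-d\le\alpha(V)$, so raising $\alpha_2(V)$ has no effect at $V$.

\smallskip
\noindent\textbf{Case 1:} $A\le A'+d$ and $B\le B'+d$. Then \eqref{eq:goal} follows from the monotonicity of $\varphi$ and $\psi$.

\smallskip
\noindent\textbf{Case 2:} $A>A'+d$ and $B>B'+d$. Raise $\alpha_2(V)$ and lower $\beta_1(U)$. Neither change has an effect, so \eqref{eq:slack} gives \eqref{eq:goal}.

\smallskip
\noindent\textbf{Case 3:} $A\le A'+d$ and $B>B'+d$. Lower both inputs at $U$. Then $B$ is unchanged, and $A$ drops by at most $2h$. So $a_1(U)\ge a(U)-h$ and $b_1(U)\ge\lfloor(A+B)/2\rfloor-h$. By \eqref{eq:slack}, we get $a(U)\le a(V)+d$ and $\lfloor(A+B)/2\rfloor\le b(V)+d$. Since also $A\le A'+d\le b(V)+d$, we obtain \eqref{eq:goal}.

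\smallskip
\noindent\textbf{Case 4:} $A>A'+d$ and $B\le B'+d$. Raise both inputs at $V$. Then $A'$ is unchanged, and $B'$ grows by at most $2h$. So $b_2(V)\le b(V)+h$ and $a_2(V)\le\lceil(A'+B')/2\rceil+h$. By \eqref{eq:slack}, we get $b(U)\le b(V)+d$ and $a(U)\le\lceil(A'+B')/2\rceil+d$. Since also $a(U)\le B\le B'+d$, we obtain \eqref{eq:goal}.
\end{proof}

Put $Q=4h^2$ and $\Delta=(6s+1)^26^{3s}$. We use a standard bound from integer programming \cite[Theorem 17.1]{Sch}. If a system of linear inequalities in $n$ unknowns, with integer data, has an integer solution, then it has one whose entries are at most $(n+1)\Theta$ in absolute value. Here $\Theta$ is the greatest absolute value of a subdeterminant of the augmented matrix.

\begin{lem}[Small Witnesses]\label{lem:small}\leavevmode
\begin{enumerate}[(i)]
\item If a preorder $T$ does not preserve $(U,V)$, then some $T$-monotone integer inputs of norm at most $\Delta$ have an unrounded output $f$ with $f(U)-f(V)\ge1$.
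\item If $\delta\colon S\to\{0,\dots,Q-1\}$ is not stable, then some inputs in $\Lambda(\delta)$ of norm at most $\Delta Q$ have a rounded output outside $\Lambda(\delta)$.
\end{enumerate}
\end{lem}
\begin{proof}
Take any inputs that witness the failure, with an output $f$ that fails at a pair $(U,V)$. For each $F$, record a term that attains the minimum $A(F)$, a term that attains the maximum $B(F)$, and one valid inequality among $A(F)\ge B(F)$ and $A(F)\le B(F)$.

With these choices imposed, a step is described by linear inequalities in the $6s$ values of $\alpha,\beta,A,B,a,b$. Where $A\ge B$, we require $a=B$ and $b=A$. Where $A\le B$, we require $2a=2b=A+B$ in (i), and
\[
0\le2a-A-B\le1,\qquad0\le A+B-2b\le1
\]
in (ii). Add the constraints on the inputs, and the inequality $f(U)-f(V)\ge1$ in (i), or $f(U)-f(V)\ge\delta(U,V)+1$ in (ii).

In (ii), the given witness is an integer solution. In (i), all inequalities but the last are homogeneous. A multiple of the witness is therefore a real solution, so there is a rational solution, and a multiple of that is an integer solution.

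Each row of coefficients has Euclidean norm at most $\sqrt6$. The constant terms have absolute value at most $q$, where $q=1$ in (i) and $q=Q$ in (ii). Hadamard's inequality and expansion along the constant column give $\Theta\le(6s+1)6^{3s}q$. Hence there is an integer solution bounded by $\Delta q$.
\end{proof}

At any stage of a derivation, define the \emph{gap} of $(F,F')$ as $\max_{g\in\D}(g(F)-g(F'))$. It is nonnegative, and never decreases.

\begin{prop}[Completeness]\label{prop:complete}
There is a derivation of length at most $s^2Q$ and height at most $(3\Delta)^{2h}Q$, at the end of which every pair outside $S$ has positive gap, and the restriction of the gap to $S$ is stable.
\end{prop}
\begin{proof}
Put $w_k=(3\Delta)^{2h-k}Q$ for $1\le k\le2h$.

\smallskip
\noindent\textbf{Phase 1.} For $k=1,\dots,2h-1$ in turn, take one step for each pair $(U,V)\in S_{k-1}\setminus S_k$. Its inputs are those of Lemma~\ref{lem:small}(i), with $T=S_{k-1}$, multiplied by $w_k$. By \eqref{eq:round}, the gap of $(U,V)$ becomes at least
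\[
w_k-h\ge2\Delta w_{k+1}.
\]
We check that these inputs are supported. On a pair of $S_{k-1}$, their differences are at most $0$. Any other pair was treated in a round $j<k$, so its gap is at least $2\Delta w_{j+1}\ge2\Delta w_k$. This suffices, since the inputs have norm at most $\Delta w_k$. After this phase, every pair outside $S$ has gap at least $2\Delta Q$.

\smallskip
\noindent\textbf{Phase 2.} Let $\delta$ be the current gap, restricted to $S$. By Proposition~\ref{prop:sound} and Lemma~\ref{lem:bounded}, its values are less than $Q$. If $\delta$ is not stable, take a step with the inputs of Lemma~\ref{lem:small}(ii). They are supported on $S$ because they lie in $\Lambda(\delta)$, and outside $S$ because their norms are at most $\Delta Q$. The step increases some value of $\delta$. So $\delta$ is stable after at most $|S|Q$ repetitions.

\smallskip
The total length is at most $(s^2-|S|)+|S|Q\le s^2Q$, and the height is at most $\Delta w_1\le(3\Delta)^{2h}Q$.
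\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Clearly (i) implies (ii). With $m=4s^2h^2\le2^{4sh}$ and $W=2^{32sh}$, we have $138mW^2\le2^{76sh}$. So (ii) implies (iii), by Proposition~\ref{prop:sound}.

Assume (iii). We have $3\Delta\le(3\cdot49\cdot216)^s<2^{15s}$ and $Q\le2^{2h}$. Hence the derivation of Proposition~\ref{prop:complete} meets the bounds in (iii), and the final gap of $(G,H)$ is $0$. It follows that $(G,H)\in S$, and Observation~\ref{obs:stable} gives $\pi_t(G,H)=0$ for every $t$. This is (i).

Finally, a derivation that violates (iii) is a certificate that (i) fails. It has $O(s^4)$ steps, its numbers have $O(s^2)$ bits, and it can be checked in polynomial time.
\end{proof}

The proof also shows that the behavior in Observation~\ref{obs:up} is one side of a dichotomy.

\begin{cor}[Price Dichotomy]
Suppose that $G$ and $H$ have birthdays less than $h$. Either $\pi_t(G,H)<4h^2$ for all $t$, or $\pi_t(G,H)\to\infty$ as $t\to\infty$.
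\end{cor}
\begin{proof}
If $(G,H)\in S$, use Lemma~\ref{lem:bounded}. Otherwise, run Phase 1 with all $w_k$ multiplied by the same large integer. This makes the gap of $(G,H)$ as large as we wish, and Proposition~\ref{prop:sound} applies.
\end{proof}

\section{Open problems}\label{sec:open}
For $s\ge3$, Corollary~\ref{cor:lower} and Theorem~\ref{thm:all} place the largest finite critical budget of a pair with $s$ followers between $2^{s-2}-1$ and $2^{76s^2}$.

\begin{problem}
Is it $2^{O(s)}$? Is there a bound that is exponential in a polynomial of the birthday alone?
\end{problem}

\begin{problem}
Can comparison for all total budgets be decided in polynomial time? Does equality for all total budgets admit canonical forms?
\end{problem}

The invertible games of Theorem~\ref{thm:dollar} are tailored to the total budget.

\begin{problem}
Describe the group of invertible elements of $\M_t$ for $t\ge1$. If $G+\bar G=_t0$ for all $t$, must $G$ equal a dyadic rational for all $t$?
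\end{problem}

None of the natural maps between the monoids is an isomorphism, but this does not exclude other maps.

\begin{problem}
Does the isomorphism type of $\M_t$ determine $t$?
\end{problem}

\end{document}
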